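# A simpler proof of linear-time optimal univariate microaggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Univariate microaggregation asks for a cheapest partition of $n$ numbers into clusters with at least $k$ members. Stamm and Schaub proved that on sorted input it can be solved in $O(n)$ time and space for five common cost functions, by analyzing these costs one at a time. We give a short, self-contained proof of their full theorem. Four of the five costs measure a convex loss relative to a center. For such a cost, the price of moving a point from one center to another is monotone in the point. This single observation shows both that optimal clusters can be taken to be intervals and that interval costs satisfy the quadrangle inequality. The fifth cost takes a few additional lines.

## 1 Introduction

Data about individuals often have to be coarsened before they can be published. Microaggregation does so by forming clusters of at least $k$ records and releasing one representative value per cluster [4]. The clusters should be chosen to distort the data as little as possible. This task is NP-hard for vectors [11], but tractable for scalars, where it is known as univariate microaggregation (UM).

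Stamm and Schaub [12, Theorem 3.9] showed that sorted instances of UM can be solved in linear time and space for the sum of squares error, the sum of absolute errors, the maximum distance, and the round up and round down errors. Most of their proof is spent on two structural facts: optimal clusters need not interleave, and the cost of an interval is concave. For each cost they compare explicit formulas before and after a change of the clusters, and so have to track how means, medians and extreme values move. In this work we hold the centers fixed and move only the points. Choosing the centers anew afterwards can only lower the cost, so their new positions never need to be computed.

**Contributions** We reprove the theorem, for all five costs and every $k$, with the following simplifications.

- One *swap* of neighboring points rules out interleaving for four costs, and a merge does so for the fifth. This replaces an induction on the number of clusters and four separate two-cluster arguments.
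- One *transfer* of points proves concavity for the same four costs, using the same observation as the swap. This replaces three separate calculations and one cited result.
- Clusters that are too small simply receive the value $\infty$. This replaces index-dependent penalties and the case analysis showing that they preserve total monotonicity.

**Outline** Section 2 fixes notation and recalls matrix searching. Section 3 states the structural lemmas and derives the theorem, and Section 4 discusses the scope of the argument. The appendix proves every lemma, including the matrix search, so no result from the literature is assumed.

### 1.1 Related work

For the sum of squares error, Domingo-Ferrer and Mateo-Sanz [4] showed that intervals of $k$ to $2k-1$ points suffice, and Hansen and Mukherjee [7] turned this into a shortest path algorithm. Stamm and Schaub [12] reached linear time in two ways. One uses the least-weight subsequence algorithms of Wilber [13] or Galil and Park [5]. The other is their "staggered" algorithm, which applies the SMAWK matrix search [1] to $k$ prefixes at a time. Our last step is their staggered scheme with simpler matrix entries. We know of no other proof of the full theorem. Our comparisons refer to the arXiv version of [12].

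Both exchange arguments have precedents. The swap is the classical uncrossing step for transportation problems [9]. Kumabe and Maehara [10, Lemma 6] use it for sums of distances on trees under a minimum cluster size. Bertoni et al. [2] obtain non-interleaving clusters for size-constrained 2-clustering with $\ell_p$ norms, and Hochbaum [8] does so for sums of ranges without size constraints.

Concavity of interval costs is known from scalar quantization [14, 15]. Our transfer is a variant of the argument of Grønlund et al. [6, Section 4] for Bregman divergences and medians. They choose the points to be moved by locating a center inside its cluster, whereas we use only that the center is optimal. Chi and Lian [3, Section 6.1] recently gave short separate concavity proofs for squared and absolute errors. They obtain intervals by sending each point to its nearest center, which is not available in UM because it can make clusters too small.

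What we add is the common treatment: the two rounding costs also come from a convex loss, and one property of convex losses supplies both structural facts.

## 2 Problem formulation and preliminaries

We are given reals $x_1\le\dots\le x_n$ and an integer $1\le k\le n$. As in [12], arithmetic operations and comparisons take constant time. A *cluster* is a nonempty set of indices, so repeated values need no special care.

**Definition 2.1 (Univariate microaggregation).** Given a cost function $C$ on clusters, find a partition of $\{1,\dots,n\}$ into clusters of size at least $k$ that minimizes the sum of their costs.

Suppose that the values in a cluster $X$ have mean $\mu$, median $M$, minimum $x^-$ and maximum $x^+$. The five costs of [12] are

$$
SSE(X)=\sum_{l\in X}(x_l-\mu)^2,\qquad SAE(X)=\sum_{l\in X}|x_l-M|,
$$

$$
C_\uparrow(X)=\sum_{l\in X}(x^+-x_l),\qquad C_\downarrow(X)=\sum_{l\in X}(x_l-x^-),
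$$

$$
C_\infty(X)=\max_{l\in X}\Big|x_l-\frac{x^-+x^+}{2}\Big|=\frac{x^+-x^-}{2}.
$$

We write $(i,j]$ for the *interval* $\{i+1,\dots,j\}$ and $C(i,j)$ for its cost.

### 2.1 Concave costs and matrix searching

A cost is called *concave* if it satisfies the quadrangle inequality

$$
C(a,c)+C(b,d)\le C(a,d)+C(b,c)\qquad(0\le a<b<c<d\le n).\tag{1}
$$

A matrix with entries $m(j,i)\in\mathbb R\cup\{\infty\}$ is *totally monotone* if, for all rows $j<j'$ and columns $i<i'$,

$$
m(j,i')<m(j,i)\ \Longrightarrow\ m(j',i')<m(j',i).\tag{2}
$$

Here $\infty<\infty$ is false.

**Lemma 2.2 (SMAWK [1]).** *If each entry of a totally monotone $p\times q$ matrix can be evaluated in constant time, then the leftmost minima of all rows can be found in $O(p+q)$ time and space.*

The standard proof is included in Section 5.6.

## 3 Simpler univariate microaggregation

We first bring four of the costs into a common form. We then reduce UM to a problem on intervals with concave costs, and solve that problem in linear time.

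### 3.1 Center costs

**Definition 3.1 (Center cost).** We call $C$ a *center cost* if there is a convex function $\rho:\mathbb R\to\mathbb R$ such that, for every cluster $X$,

$$
C(X)=\min_{u\in\mathbb R}\ \sum_{l\in X}\rho(x_l-u).
$$

A minimizer $u$ is a *center* of $X$.

**Lemma 3.2.** *$SSE$, $SAE$, $C_\uparrow$ and $C_\downarrow$ are center costs, with $\rho(t)$ equal to $t^2$, $|t|$, $\max(nt,-t)$ and $\max(t,-nt)$, respectively.*

The proof is in Section 5.1. Think of point $l$ as *paying* $\rho(x_l-u)$ when it is assigned to $u$. Reassigning it from $u$ to $v$ changes its payment by

$$
\Delta_{u,v}(l)=\rho(x_l-v)-\rho(x_l-u).
$$

For convex $\rho$ and fixed $h\ge0$, the increment $\rho(t+h)-\rho(t)$ is nondecreasing in $t$. Since the data are sorted, taking $h=|v-u|$ gives our key observation:

$$
\Delta_{u,v}(l)\text{ is nonincreasing in }l\text{ if }u\le v,\text{ and nondecreasing in }l\text{ if }u\ge v.\tag{3}
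$$

### 3.2 Reformulating univariate microaggregation on intervals

By (3), it never hurts to give the smaller of two points the smaller of two centers. Such swaps preserve cluster sizes and lead to the first structural fact.

**Lemma 3.3.** *If $C$ is a center cost or $C_\infty$, then some optimal partition consists of intervals of size between $k$ and $2k-1$.*

Observation (3) also says that if one point weakly prefers $v$ to $u$, then so do all points on one side of it. Transferring such points gives the second structural fact.

**Lemma 3.4.** *Every center cost is concave, and so is $C_\infty$.*

Explicit formulas are needed only to evaluate the costs.

**Lemma 3.5.** *For each of the five costs, $C(i,j)$ can be evaluated in constant time after preprocessing in $O(n)$ time and space.*

These lemmas are proved in Sections 5.2 to 5.4.

### 3.3 Univariate microaggregation in linear time

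Fix one of the five costs. Let $F(j)$ be the optimal UM cost of the first $j$ points, with $F(0)=0$ and $F(j)=\infty$ for $0<j<k$. For rows $k\le j\le n$ and columns $0\le i<n$, put

$$
m(j,i)=\begin{cases}F(i)+C(i,j)&\text{if } i\le j-k,\\ \infty&\text{otherwise.}\end{cases}\tag{4}
$$

**Lemma 3.6.** *The matrix (4) is totally monotone.*

This follows directly from concavity; see Section 5.5. We can now prove the theorem.

**Theorem 3.7 (Stamm and Schaub [12]).** *For each of $SSE$, $SAE$, $C_\infty$, $C_\uparrow$ and $C_\downarrow$, an optimal univariate microaggregation of $n$ sorted reals can be computed deterministically in $O(n)$ time and space, with constants independent of $k$.*

*Proof.* Each finite entry in row $j$ is the cost of a feasible partition of the first $j$ points, and so is at least $F(j)$. Applying Lemma 3.3 to these points and taking the last interval $(i,j]$ shows that

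$$
m(j,i)=F(j)\quad\text{for some }i\ge0\text{ with }j-2k<i\le j-k.\tag{5}
$$

For $t=k,2k,\dots,\lfloor n/k\rfloor k$ in turn, consider the submatrix with

$$
\text{rows }\ t\le j\le\min(t+k-1,n),\qquad\text{columns }\ \max(0,t-2k+1)\le i\le t-1.
$$

By (5), its row minima are the values $F(j)$. Its entries involve $F(i)$ only for $i<t$. These values are already known, so each entry takes constant time by Lemma 3.5. Lemmas 3.6 and 2.2 therefore give the row minima, and columns attaining them, in $O(k)$ time and space. There are $\lfloor n/k\rfloor$ submatrices, so the total is $O(n)$.

To recover the partition, start at $j=n$, output $(i,j]$ for the column $i$ stored with row $j$, and continue from $i$ until $0$ is reached. Each selected entry is finite, so $j-i\ge k$ and either $i=0$ or $i\ge k$. The output is thus feasible, and its costs sum to $F(n)$. ∎

## 4 Conclusions

We gave a short proof that sorted UM is solvable in linear time and space. Apart from the maximum distance, the costs enter only through a choice of convex loss and a prefix sum formula.

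**Other cost functions** The proof applies unchanged to every center cost for which the conclusion of Lemma 3.5 holds. It also allows the centers to be restricted to a prescribed set, such as the integers, as long as the minimum in Definition 3.1 is attained. This is because the exchange arguments only reuse existing centers.

**Limitations** The running time and the algorithmic scheme are those of [12]; the simplification lies in the proof. Stamm and Schaub also study reorderings that preserve all cluster sizes. Our swap has this property, but our merge for $C_\infty$ does not. Theorem 3.7 does not require it.

## References

[1] A. Aggarwal, M. M. Klawe, S. Moran, P. Shor, and R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica* 2, 1987.

[2] A. Bertoni, M. Goldwurm, J. Lin, and F. Saccà. Size constrained distance clustering: separation properties and some complexity results. *Fundamenta Informaticae* 115(1), 2012.

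[3] S. Chi and J. Lian. A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs. arXiv:2611.37194, 2026.

[4] J. Domingo-Ferrer and J. M. Mateo-Sanz. Practical data-oriented microaggregation for statistical disclosure control. *IEEE Transactions on Knowledge and Data Engineering* 14(1), 2002.

[5] Z. Galil and K. Park. A linear-time algorithm for concave one-dimensional dynamic programming. *Information Processing Letters* 33(6), 1990.

[6] A. Grønlund, K. G. Larsen, A. Mathiasen, J. S. Nielsen, S. Schneider, and M. Song. Fast exact k-means, k-medians and Bregman divergence clustering in 1D. arXiv:1701.07204, 2017.

[7] S. L. Hansen and S. Mukherjee. A polynomial algorithm for optimal univariate microaggregation. *IEEE Transactions on Knowledge and Data Engineering* 15(4), 2003.

[8] D. S. Hochbaum. Algorithms and complexity of range clustering. arXiv:1805.04984, 2018.

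[9] A. J. Hoffman. On simple linear programming problems. In *Convexity*, Proceedings of Symposia in Pure Mathematics 7, 1963.

[10] S. Kumabe and T. Maehara. PTAS and exact algorithms for $r$-gathering problems on tree. arXiv:1907.04087, 2019.

[11] A. Oganian and J. Domingo-Ferrer. On the complexity of optimal microaggregation for statistical disclosure control. *Statistical Journal of the United Nations Economic Commission for Europe* 18(4), 2001.

[12] F. I. Stamm and M. T. Schaub. Faster optimal univariate microaggregation. *Transactions on Machine Learning Research*, 2024. arXiv:2401.02381.

[13] R. Wilber. The concave least-weight subsequence problem revisited. *Journal of Algorithms* 9(3), 1988.

[14] X. Wu. Optimal quantization by matrix searching. *Journal of Algorithms* 12(4), 1991.

[15] X. Wu and K. Zhang. Quantizer monotonicities and globally optimal scalar quantizer design. *IEEE Transactions on Information Theory* 39(3), 1993.

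## 5 Appendix

### 5.1 Center costs (Lemma 3.2)

The mean minimizes the sum of squared deviations, and a median minimizes the sum of absolute deviations.

For $\rho(t)=\max(nt,-t)$, the choice $u=x^+$ gives total payment $C_\uparrow(X)$. Raising $u$ increases every payment. Lowering $u$ by $\delta>0$ costs a largest point $n\delta$ and saves each of the at most $n-1$ other points at most $\delta$. Hence $x^+$ is a center. The case of $C_\downarrow$ is the mirror image. ∎

### 5.2 Short intervals suffice (Lemma 3.3)

Start from any optimal partition.

For a center cost, number the clusters so that their centers satisfy $u_1\le u_2\le\cdots$, and hold these centers fixed. If some point $l$ lies in cluster $s$ while $l+1$ lies in cluster $r<s$, swap the two points. All sizes are preserved, and by (3) the total payment changes by

$$
\Delta_{u_r,u_s}(l+1)-\Delta_{u_r,u_s}(l)\le0.
$$

Repeating this step is bubble sort on the sequence of cluster numbers, so it ends with every cluster an interval. The cost of each cluster is at most what its points pay, so the new partition is optimal.

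For $C_\infty$, suppose that the index spans $[\min X,\max X]$ and $[\min Y,\max Y]$ of two clusters meet. Then the real intervals spanned by their values meet too, so $C_\infty(X\cup Y)\le C_\infty(X)+C_\infty(Y)$. Merge the two clusters, which preserves feasibility. When no such pair remains, every cluster is an interval.

Finally, while some interval has at least $2k$ points, split off its first $k$. This does not increase a center cost, since both parts can keep the old center. For $C_\infty$ it saves half the gap at the cut. ∎

### 5.3 Concavity (Lemma 3.4)

For a center cost, let $u$ be a center of the outer interval $(a,d]$ and $v$ a center of the inner interval $(b,c]$. Since $v$ is optimal for $(b,c]$,

$$
\sum_{l\in(b,c]}\Delta_{u,v}(l)\le0,
$$

so $\Delta_{u,v}(l)\le0$ for some $l\in(b,c]$. By (3), $\Delta_{u,v}$ is monotone. It is therefore nonpositive on all of $E$, where $E$ is one of the two end pieces $(a,b]$ and $(c,d]$.

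Transfer $E$ from the outer interval to the inner one, holding $u$ and $v$ fixed. Whichever piece $E$ is, the resulting intervals are $(a,c]$ and $(b,d]$. Each costs at most what its points pay, so

$$
C(a,c)+C(b,d)\le C(a,d)+C(b,c)+\sum_{l\in E}\Delta_{u,v}(l)\le C(a,d)+C(b,c).
$$

For $C_\infty$, both sides of (1) equal $(x_c+x_d-x_{a+1}-x_{b+1})/2$. ∎

### 5.4 Evaluating the costs (Lemma 3.5)

Store the prefix sums $S_j=\sum_{l\le j}x_l$ and $Q_j=\sum_{l\le j}x_l^2$ for $0\le j\le n$. Then

$$
SSE(i,j)=Q_j-Q_i-\frac{(S_j-S_i)^2}{j-i},\qquad C_\infty(i,j)=\frac{x_j-x_{i+1}}2.
$$

The other three costs have the form

$$
\sum_{l\in(i,j]}|x_l-x_w|=S_i+S_j-2S_w+(2w-i-j)\,x_w,
$$

with $w=\lceil(i+j)/2\rceil$ for $SAE$, $w=j$ for $C_\uparrow$, and $w=i+1$ for $C_\downarrow$. ∎

### 5.5 Total monotonicity (Lemma 3.6)

Let $i<i'$, $j<j'$ and $m(j,i')<m(j,i)$. Then $m(j,i')$ is finite, so $F(i')<\infty$ and $i'\le j-k$. Hence all four entries in (2) are given by the first line of (4), and $m(j',i')$ is finite. If $F(i)=\infty$, we are done. Otherwise, Lemma 3.4 applied to $i<i'<j<j'$ gives

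$$
m(j',i')-m(j',i)\le m(j,i')-m(j,i)<0.\qquad∎
$$

### 5.6 Matrix searching (Lemma 2.2)

This is the argument of [1]. Number the rows $1,\dots,p$; for $p=0$ there is nothing to do. Say that a column *wins* a row if it holds that row's leftmost minimum. Property (2) passes to submatrices, and it implies that winners move weakly to the right from row to row.

*Discarding columns.* Scan the columns from left to right, keeping a stack. For the current column $i$, pop as long as the stack has height $h\ge1$ and $i$ is strictly smaller than the top column in row $h$. Then push $i$ if the height is below $p$, and discard it otherwise.

If popping stops at height $h\ge1$, then by (2) column $i$ is no smaller than the top column in any of rows $1,\dots,h$, so it wins none of them. Thus a discarded column wins no row, and a column stored at height $h$ wins no row before $h$. When the latter is popped, (2) shows that it is strictly beaten in rows $h,\dots,p$, so it too wins no row. After $O(q)$ steps, at most $p$ columns remain, and they include all winners.

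*Halving the rows.* Recursively find the winners of the even rows among the remaining columns. For each odd row, scan the remaining columns from the winner of the preceding row to the winner of the following row, using the first or last column where such a row is missing. Consecutive scans share only one column, so together they take $O(p)$ time.

The recursive call has $\lfloor p/2\rfloor$ rows and at most $p$ columns, passed as lists of indices. Total time and space are therefore $O(q+p+p/2+p/4+\cdots)=O(p+q)$. ∎
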